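# Sharp Lower Bounds on the Mean Square Error for Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive lower bounds on the Mean Square Error (MSE) for the Sparse Bayesian Learning (SBL) problem of recovering a vector with i.i.d. power-law entries from linear measurements. We first give a bound that is strictly tighter than the Marginalized Cramér–Rao Bound (MCRB) of Prasad and Murthy for every measurement matrix and every positive noise variance. We then determine how the smallest MSE attainable by any matrix and any estimator behaves as the sampling ratio $\delta$ tends to zero. For a prior with tail index $\nu<2$, it is asymptotic to an explicit constant times $(\delta^{-1}\log\delta^{-1})^{2/\nu-1}$, whereas the MCRB stays bounded. For the Student-$t$ and generalized double Pareto priors, we obtain the exact leading constant for all $\nu<4$ and the exact order for $\nu\ge4$. Random matrices attain these limits. The main tool is a form of the monotonicity of entropy that tolerates dependence among the summands.

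## I. Introduction

Signals met in compressed sensing are often compressible rather than sparse, and are modeled as i.i.d. samples from a heavy-tailed prior [1]. SBL [2] represents such a prior as a Gaussian with a random variance. To benchmark estimators in this setting, Prasad and Murthy [3] derived Hybrid, Bayesian and Marginalized Cramér–Rao Bounds (HCRB, BCRB and MCRB). Their main result, the MCRB for the compressible vector, sees the prior only through its Fisher information. It therefore misses the cost of failing to locate the large entries.

Several other results bear on this problem. General refinements of the Bayesian Cramér–Rao inequality appear in [4]–[8], and a bound that reveals the hidden Gaussian component appears in [9]. For Gaussian matrices, the limiting minimum MSE is known under moment conditions on the prior [10], [11], and the minimax risk of the LASSO over strong and weak $\ell_p$ balls is computed in [12]. Converses for arbitrary matrices are available for worst-case signals [13] and for specific sparse ensembles [14], [15].

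The smallest Bayes risk over *all* matrices was studied by Wu and Verdú [16], who note that no general formula for it is known, and by Guo and Davies [17]. A binary analogue was recently settled in [18]. For compressible priors, the best lower bounds that we know of are the entropy-based and model-based bounds of [17], and neither comes with a matching upper bound. In this paper, we obtain matching bounds at low sampling ratios.

We consider the Single Measurement Vector (SMV) model

$$\mathbf y=\boldsymbol\Phi\mathbf x+\mathbf n, \tag{1}$$

where $\boldsymbol\Phi\in\mathbb R^{N\times L}$ is known and $\mathbf n\sim\mathcal N(0,\sigma^2\mathbf I)$ is independent of $\mathbf x$. The entries of $\mathbf x$ are i.i.d. copies of a variable $X$ with the Generalized Compressible Prior (GCP)

$$p(x)=K\left(1+\frac{\lambda|x|^\tau}{\nu}\right)^{-(\nu+1)/\tau},\qquad \tau,\nu,\lambda>0, \tag{2}$$

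where $K$ normalizes the density. The Student-$t$ prior is the case $\tau=2$, and the generalized double Pareto prior is the case $\tau=1$. We make the following contributions.

- We strictly improve the MCRB in the positive definite order (Theorem 1).
- We give a second finite-dimensional bound, which dominates the averaged HCRB on each coordinate and the model-based bound of [17] (Theorem 2).
- We prove an information inequality for sums of dependent random vectors (Lemma 1).
- As our main result, we lower bound the MSE uniformly over all dimensions, matrices and estimators (Theorem 3), and show that the bound is asymptotically attained (Theorem 4).

Sec. II sets up the problem. Sec. III treats a given matrix, and Sec. IV treats all matrices at once. Sec. V establishes tightness and Sec. VI concludes. Proofs are in the Appendix.

**Notation:** Vectors and matrices are in boldface, $\Phi_i$ is the $i$th column of $\boldsymbol\Phi$, and $\mathbf e_i$ is the $i$th unit vector. The vector $\mathbf x_S$ equals $\mathbf x$ on the index set $S$ and is zero elsewhere. Entropy, differential entropy and mutual information are written $H$, $h$ and $I$, with natural logarithms. For functions, $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between positive constants.

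## II. Preliminaries

For a measurable estimator $\hat{\mathbf x}(\mathbf y)$, define

$$\mathbf E=\mathbb E[(\mathbf x-\hat{\mathbf x})(\mathbf x-\hat{\mathbf x})^T],\qquad \mathrm{MSE}=\tfrac1L\,\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2 .$$

The variance $v=\mathbb EX^2$ is finite exactly when $\nu>2$. With $\kappa=(2K/\nu)(\nu/\lambda)^{(\nu+1)/\tau}$, the tails satisfy

$$p(x)\sim\tfrac{\nu\kappa}{2}|x|^{-\nu-1},\qquad \mathbb P(|X|>t)\sim\kappa t^{-\nu}. \tag{3}$$

Let $\rho=-p'/p$. The Fisher information $J=\mathbb E\rho(X)^2$ is finite exactly when $\tau>1/2$. For the Student-$t$ prior, $J=\lambda(\nu+1)/(\nu+3)$. The MCRB [3, Theorems 2 and 3] is

$$\mathbf E\succeq\mathbf M^{-1},\qquad \mathbf M=\frac{\boldsymbol\Phi^T\boldsymbol\Phi}{\sigma^2}+J\,\mathbf I. \tag{4}$$

The resulting bound on the MSE never exceeds $1/J$.

We define the *effective sampling ratio* $r$ to be $N/L$ if $\nu\le2$ or $\sigma=0$. Otherwise,

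$$r=\frac NL\cdot\frac{\mathrm{SNR}}{1+\mathrm{SNR}},\qquad \mathrm{SNR}=\frac{v\|\boldsymbol\Phi\|_F^2}{N\sigma^2}.$$

Let $D(\delta)$ be the infimum of the MSE over all $N$ and $L$ with $N/L\le\delta$, all matrices and all estimators, at $\sigma=0$. This is the sample distortion function of [17], with no regularity condition on the estimator.

Finally, $m(s)$ denotes the minimum MSE in estimating the scalar $X$ from $\sqrt s\,X+Z$, where $Z$ is an independent standard Gaussian. Thus $m(0)=v$, and we set $m(\infty)=0$.

## III. SMV-SBL: Lower Bounds for a Given Matrix

### A. Bound from the Marginalized Prior

Let $\mathcal G$ be the set of even, bounded $C^1$ functions $g$ with bounded derivative and $\mathbb Eg(X)=0$. Put $\mathcal Dg=\rho g-g'$, and define

$$J(s)=\inf_{g\in\mathcal G}\Big\{\mathbb E\big[(\rho(X)+\mathcal Dg(X))^2\big]+s\,\mathbb E\big[g(X)^2\big]\Big\},\qquad s\ge0. \tag{5}$$

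**Theorem 1.** *For the model (1)–(2) with $\tau>1/2$ and $\sigma>0$, let $s_i=1/(\mathbf M^{-1})_{ii}-J$. Every estimator with finite MSE satisfies*

$$\mathbf E\succeq\left(\frac{\boldsymbol\Phi^T\boldsymbol\Phi}{\sigma^2}+\operatorname{diag}\big(J(s_1),\dots,J(s_L)\big)\right)^{-1}\succ\mathbf M^{-1}. \tag{6}$$

*For the Student-$t$ prior,*

$$J(s)\le\frac{\lambda(\nu+1)}{\nu+3}-\frac{18\lambda^2(\nu+1)}{(\nu+3)(\nu+5)^2}\left[\frac{3\lambda(\nu^2+3\nu+12)}{(\nu+5)(\nu+7)}+\frac{\nu s}{\nu+1}\right]^{-1}. \tag{7}$$

*Proof:* See Appendix A.

The bound belongs to the weighted family of [4], [5]. What we add is a weight for which all cross terms between coordinates vanish.

For example, take the Student-$t$ prior with $\nu=2$, and let $\boldsymbol\Phi$ have $N=L/2$ orthonormal rows and columns of equal norm. As $\sigma\to0$, we have $s_i\to J=0.6\lambda$, and (7) replaces $0.6\lambda$ by about $0.448\lambda$. This raises the bound on the MSE by 34%.

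### B. Bound from the Hierarchical Model

Suppose that $X$ is represented in distribution as

$$X=\mu+\sqrt\gamma\,Z, \tag{8}$$

where $\gamma\ge0$ and $(\mu,\gamma)$ is independent of the standard Gaussian $Z$. The SBL model has $\mu=0$ and an inverse Gamma $\gamma$. By Bernstein's theorem, one can take $\mu=0$ for every $\tau\le2$, because $u\mapsto p(\sqrt u)$ is then completely monotone.

Let $(\mu_j,\gamma_j)$ be the hyperparameters of $x_j$, and define

$$\psi(s)=\mathbb E\frac{\gamma s}{1+\gamma s},\qquad \tilde s_i=\Phi_i^T\Big(\sigma^2\mathbf I+\sum_{j\ne i}\gamma_j\Phi_j\Phi_j^T\Big)^{-1}\Phi_i .$$

For $\sigma=0$, we take $\tilde s_i\in[0,\infty]$ to be the limit as $\sigma\downarrow0$, and we set $\psi(\infty)=\mathbb P(\gamma>0)$.

**Theorem 2.** *For the model (1)–(2) with $\sigma\ge0$, and any representation (8), every estimator satisfies*

$$\mathbf E_{ii}\ge\mathbb E\,m(\tilde s_i),\qquad\text{where}\qquad\frac1L\sum_{i=1}^L\mathbb E\,\psi(\tilde s_i)\le r. \tag{9}$$

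*Consequently,*

$$\mathrm{MSE}\ge\sup_{a\ge0}\Big\{\inf_{0\le s\le\infty}\big[m(s)+a\psi(s)\big]-ar\Big\}. \tag{10}$$

*Proof:* See Appendix B.

The bound (9) equals the minimum MSE when the columns of $\boldsymbol\Phi$ are orthogonal. To compare it with earlier bounds, reveal $(\mu,\gamma)$ in the scalar channel to get

$$m(s)\ge\mathbb E\frac{\gamma}{1+\gamma s}. \tag{11}$$

Hence (9) dominates the diagonal of $\mathbb E\big[(\boldsymbol\Phi^T\boldsymbol\Phi/\sigma^2+\operatorname{diag}(\gamma_j^{-1}))^{-1}\big]$. This matrix is the average of the HCRB of [3], and it is the type of bound used in [9].

Inequality (11) also gives $m(s)+a\psi(s)\ge\mathbb E\min(\gamma,a)$. Choosing $a$ with $\mathbb P(\gamma>a)=N/L$ shows that (10) is at least $\mathbb E[\gamma;\gamma\le a]$, which is the model-based bound of [17].

## IV. SMV-SBL: Lower Bounds for All Matrices

### A. An Information Inequality for Dependent Summands

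When $\nu<2$, revealing the hyperparameters gives away too much. We instead bound the information that $\mathbf y$ can carry about the locations of the large entries.

For independent $\mathbf Y_1,\dots,\mathbf Y_n\in\mathbb R^N$ whose sum $\mathbf S$ has a density, the monotonicity of entropy of Artstein, Ball, Barthe and Naor [19] (see also [20]) implies $\sum_jI(\mathbf Y_j;\mathbf S)\ge N/2$. We need this inequality after conditioning on what the estimator has detected, and the conditioning destroys independence. We measure dependence by the total correlation $\mathrm{TC}(\mathbf Y_1,\dots,\mathbf Y_n)$, the relative entropy of the joint law with respect to the product of its marginals.

**Lemma 1.** *For every $n\ge2$ and $\eta\in(0,1)$ there is a constant $C_{n,\eta}$, independent of $N$, with the following property. If $\mathbf Y_1,\dots,\mathbf Y_n$ are random vectors in $\mathbb R^N$ whose sum $\mathbf S$ has a bounded density, then*

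$$\sum_{j=1}^nI(\mathbf Y_j;\mathbf S)+C_{n,\eta}\,\mathrm{TC}(\mathbf Y_1,\dots,\mathbf Y_n)\ge(1-\eta)\frac N2. \tag{12}$$

*Proof:* See Appendix C.

The proof combines the heat flow and variance drop ideas of [19], [20] with an energy increment argument of the kind used in [21]. Other entropy power inequalities for dependent vectors are given in [22] and its references.

### B. The Main Bound

From here on, $\ell=\log(1/\delta)$ and $\beta=2/\nu-1$.

**Theorem 3.** *Fix a prior (2). The following bounds hold as $\delta\to0$, uniformly over all $N$, $L$, $\boldsymbol\Phi$ and $\sigma\ge0$ with $r\le\delta$, and over all estimators.*

*(a) If $\nu<2$, then*

$$\mathrm{MSE}\ge(1-o(1))\,\frac{\kappa^{2/\nu}}{\beta}\left(\frac{2\ell}{\beta\delta}\right)^{\beta}. \tag{13}$$

*(b) If $\nu=2$, then*

$$\mathrm{MSE}\ge(1-o(1))\,\kappa\ell. \tag{14}$$

*(c) If $2<\nu<4$ and $\tau\le2$, then*

$$\mathrm{MSE}\ge v-(1+o(1))\,\frac{\nu\kappa}{\nu-2}\left(\frac{\delta}{\nu v\ell}\right)^{\nu/2-1}. \tag{15}$$

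*For $\tau>2$, (15) holds with $O(1)$ in place of $1+o(1)$.*

*(d) If $\nu\ge4$, then $\mathrm{MSE}\ge v-O(\delta)$.*

*Proof:* See Appendix D for (a), and Appendix E for (b)–(d).

The theorem needs no large-system limit and makes no randomness or incoherence assumption on $\boldsymbol\Phi$. It also applies when $\sigma^2$ is deterministic but unknown to the estimator.

Part (a) can be read as an information budget. If a $\nu$-stable signal is split into many independent pieces, the measurements carry a total of about $N/\nu$ nats about the individual pieces. By Lemma 1, about $N/2$ nats remain even after the detected entries are disclosed. This leaves $\beta N/2$ nats for locating large entries, at a cost of about $\ell$ nats each.

## V. Tightness and Discussion

**Theorem 4.** *In each case below, average the MSE over $\boldsymbol\Phi$, take its limit superior as $L\to\infty$, and then let $\delta\to0$.*

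*(a) Let $\nu\le2$, $\sigma=0$ and $N=\lfloor\delta L\rfloor$, and let $\boldsymbol\Phi$ have i.i.d. standard Gaussian entries. Put $f=\beta\delta/(2\ell)$ if $\nu<2$, and $f=\delta/\ell^2$ if $\nu=2$. Then least squares over $\lfloor fL\rfloor$-sparse vectors attains (13) and (14), respectively.*

*(b) Let $\nu>2$, and let $\boldsymbol\Phi$ have i.i.d. uniform $\pm1$ entries. Hold $\mathrm{SNR}\in(0,\infty]$ fixed, and let $r\to\delta$ as $L\to\infty$. If $\nu<4$, hard thresholding of $\boldsymbol\Phi^T\mathbf y/N$ attains the right side of (15). For every $\nu>2$, a multiple of $\boldsymbol\Phi^T\mathbf y$ attains $v/(1+\delta)$.*

*Proof:* See Appendix F.

Some matrix in an ensemble does at least as well as the ensemble average. Theorems 3 and 4 therefore give the last column of Table I for every GCP with $\tau\le2$. The first, second and fourth entries of that column hold for all $\tau$.

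**Table I.** Behavior as $\delta\to0$ for the Student-$t$ prior.

| Tail index | MCRB [3] | Model-based bound [17] | Optimum $D(\delta)$ |
|---|---|---|---|
| $\nu<2$ | $\le1/J$ | $\asymp\delta^{-\beta}$ | $\sim\frac{\kappa^{2/\nu}}{\beta}\big(\frac{2\ell}{\beta\delta}\big)^\beta$ |
| $\nu=2$ | $\le1/J$ | $\sim\kappa\ell$ | $\sim\kappa\ell$ |
| $2<\nu<4$ | $\le1/J<v$ | $v-\text{bound}\asymp\delta^{1-2/\nu}$ | $v-D\sim\frac{\nu\kappa}{\nu-2}\big(\frac{\delta}{\nu v\ell}\big)^{\nu/2-1}$ |
| $\nu\ge4$ | $\le1/J<v$ | $v-\text{bound}\asymp\delta^{1-2/\nu}$ | $v-D\asymp\delta$ |

The model-based bound has the correct behavior only at $\nu=2$. The entropy-based bound of [17] requires $\nu>2$, and it tends to the entropy power of $X$, which is less than $v$. For the standard Cauchy prior, the MCRB is at most $2$, while

$$D(\delta)\sim\frac{8}{\pi^2}\,\frac{\log(1/\delta)}{\delta}.$$

The changes at $\nu=2$ and $\nu=4$ agree with the second and fourth moment criteria of [1]. Those criteria were derived for Gaussian matrices and particular decoders. Table I shows that the same boundaries govern the optimal matrix and estimator.

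The error terms are not uniform in $\nu$. At moderate sampling ratios, or for $\nu$ close to $2$, the finite-dimensional Theorems 1 and 2 are the appropriate benchmarks.

## VI. Conclusion

We strictly improved the MCRB for compressible vectors, and we determined the optimal MSE over all measurement matrices at low sampling ratios. Gaussian matrices are optimal, including the leading constant, for every GCP with infinite variance. Bernoulli matrices are optimal in the same sense for $2<\nu<4$ and $\tau\le2$, with or without noise. We have not determined $D(\delta)$ at a fixed $\delta$. The leading constant also remains open for $\nu\ge4$, and for $2<\nu<4$ with $\tau>2$.

## Appendix

### A. Proof of Theorem 1

The score $\boldsymbol\xi=-\nabla_{\mathbf x}\log p(\mathbf x,\mathbf y)$ has entries $\xi_i=\rho(x_i)-\Phi_i^T\mathbf n/\sigma^2$. It has mean zero and covariance $\mathbf M$.

For a bounded $C^1$ vector field $\mathbf w(\mathbf x)$ with bounded derivatives, let $\chi=\boldsymbol\xi^T\mathbf w-\operatorname{div}\mathbf w$. Integration by parts in $\mathbf x$ at fixed $\mathbf y$ gives $\mathbb E[(\mathbf x-\hat{\mathbf x})\chi]=\mathbb E\mathbf w$. There is no boundary term, because $(x_i-\hat x_i)w_kp(\mathbf x,\mathbf y)$ and its derivative in $x_k$ are both integrable by the Cauchy–Schwarz inequality. Expanding $\mathbb E(\mathbf c^T(\mathbf x-\hat{\mathbf x})-\chi)^2\ge0$ gives

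$$\mathbf c^T\mathbf E\mathbf c\ge2\mathbf c^T\mathbb E\mathbf w-\mathbb E\chi^2\qquad\text{for all }\mathbf c\in\mathbb R^L. \tag{16}$$

Fix $g_1,\dots,g_L\in\mathcal G$ and $\mathbf u\in\mathbb R^L$. Let $\mathbf h_i=\mathbf M^{-1}\mathbf e_i/(\mathbf M^{-1})_{ii}$, with entries $h_{ij}$. Then $h_{ii}=1$ and $\mathbf h_i^T\mathbf M\mathbf h_i=J+s_i$. Choose

$$\mathbf w=\mathbf u+\sum_iu_i\,g_i(x_i)\,\mathbf h_i .$$

Then $\mathbb E\mathbf w=\mathbf u$ and $\chi=\mathbf u^T\boldsymbol\xi+\sum_iu_i\chi_i$, where

$$\chi_i=\mathcal Dg_i(x_i)+g_i(x_i)\zeta_i,\qquad\zeta_i=\mathbf h_i^T\boldsymbol\xi-\rho(x_i).$$

The variable $\zeta_i$ is independent of $x_i$, with mean zero and variance $s_i$. Averaging $\chi_i$ over $x_i$ alone gives zero. It follows that $\mathbb E[\xi_k\chi_i]=0$ for $k\ne i$, and that

$$\mathbb E[\xi_i\chi_i]=\mathbb E[\rho\,\mathcal Dg_i],\qquad\mathbb E\chi_i^2=\mathbb E(\mathcal Dg_i)^2+s_i\mathbb Eg_i^2 .$$

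For $i\ne j$, only the term of $\chi_i$ that involves $x_j$ and the term of $\chi_j$ that involves $x_i$ contribute to $\mathbb E[\chi_i\chi_j]$. Since $\rho$ is odd and each $g_i$ is even,

$$\mathbb E[\chi_i\chi_j]=h_{ij}h_{ji}\,\mathbb E[g_i\rho]\,\mathbb E[g_j\rho]=0 .$$

Thus $\mathbb E\chi^2=\mathbf u^T\mathbf Q\mathbf u$, where $\mathbf Q=\boldsymbol\Phi^T\boldsymbol\Phi/\sigma^2+\operatorname{diag}(J_i)$ and $J_i$ is the objective in (5) at $(g_i,s_i)$. As (16) holds for all $\mathbf c$ and $\mathbf u$, the matrix $\mathbf E$ is nonsingular. Taking $\mathbf c=\mathbf E^{-1}\mathbf u$ gives $\mathbf Q\succeq\mathbf E^{-1}$. Passing to the infimum in each $g_i$ proves the first inequality in (6).

For the second inequality, it suffices to show that $J(s)<J$. If this failed, scaling $g$ by small constants of either sign would give $\mathbb E[\rho\,\mathcal Dg]=0$ for all $g\in\mathcal G$. Take $g=g_0-\mathbb Eg_0$, where $g_0$ is even, smooth and compactly supported away from zero. Integration by parts then gives $\mathbb E[(\rho'-J)g_0]=0$. So $\rho'=J$ on $(0,\infty)$, which is impossible because $\rho(x)\to0$ as $x\to\infty$.

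For the Student-$t$ prior, $B=(1+\lambda X^2/\nu)^{-1}$ has the Beta$(\nu/2,1/2)$ law. With $g=B-\mathbb EB$,

$$\rho=\tfrac{(\nu+1)\lambda}{\nu}XB,\qquad\mathcal Dg=\tfrac\lambda\nu XB\,[(\nu+3)B-\nu],\qquad\tfrac\lambda\nu X^2B^2=B(1-B).$$

The Beta moments give

$$\mathbb E[\rho\,\mathcal Dg]=\frac{6\lambda}{(\nu+3)(\nu+5)},\qquad\mathbb Eg^2=\frac{2\nu}{(\nu+1)^2(\nu+3)},$$

$$\mathbb E(\mathcal Dg)^2=\frac{6\lambda(\nu^2+3\nu+12)}{(\nu+1)(\nu+3)(\nu+5)(\nu+7)}.$$

Minimizing (5) over multiples of $g$ yields $J(s)\le J-(\mathbb E[\rho\,\mathcal Dg])^2/(\mathbb E(\mathcal Dg)^2+s\mathbb Eg^2)$, which is (7). ∎

### B. Proof of Theorem 2

Reveal $(\mu_j,\gamma_j)_{j\ne i}$ to the estimator of $x_i$. These variables are independent of $x_i$. After the known mean is subtracted, $\mathbf y$ is $\Phi_ix_i$ plus independent Gaussian noise with covariance $\sigma^2\mathbf I+\sum_{j\ne i}\gamma_j\Phi_j\Phi_j^T$. This is equivalent to a scalar Gaussian channel with signal-to-noise ratio $\tilde s_i$. The equivalence includes $\sigma=0$, where $\tilde s_i=\infty$ exactly when $\Phi_i$ lies outside the range of the covariance. Hence $\mathbf E_{ii}\ge\mathbb E\,m(\tilde s_i)$.

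Now let $\sigma>0$ and $\boldsymbol\Sigma=\sigma^2\mathbf I+\sum_j\gamma_j\Phi_j\Phi_j^T$. The Sherman–Morrison formula gives an identity familiar from multiuser detection [23]:

$$\sum_i\frac{\gamma_i\tilde s_i}{1+\gamma_i\tilde s_i}=\sum_i\gamma_i\Phi_i^T\boldsymbol\Sigma^{-1}\Phi_i=N-\sigma^2\operatorname{Tr}\boldsymbol\Sigma^{-1}.$$

Since $\gamma_i$ and $\tilde s_i$ are independent, the left side has mean $\sum_i\mathbb E\psi(\tilde s_i)$. This mean is at most $N$, and the same holds at $\sigma=0$ by monotone convergence. If $\nu>2$ and $\sigma>0$, then $\mathbb E\gamma\le v$, so Jensen's inequality gives

$$\sigma^2\,\mathbb E\operatorname{Tr}\boldsymbol\Sigma^{-1}\ge\frac{\sigma^2N^2}{\mathbb E\operatorname{Tr}\boldsymbol\Sigma}\ge\frac N{1+\mathrm{SNR}}.$$

This proves (9). Averaging $m(\tilde s_i)+a\psi(\tilde s_i)$ proves (10). ∎

### C. Proof of Lemma 1

Write $\mathbf Y=(\mathbf Y_1,\dots,\mathbf Y_n)$, and let $\mathbf Y_{-j}$ and $\mathbf Y_{<j}$ collect the vectors with indices different from $j$ and smaller than $j$. Put $\Theta=\mathrm{TC}(\mathbf Y)$ and $\mathcal I=\sum_jI(\mathbf Y_j;\mathbf S)$. We may assume that both are finite. Note that $I(\mathbf Y_j;\mathbf Y_{-j})\le\Theta$. For any finite-valued $V$, the average conditional total correlation is

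$$\mathrm{TC}(\mathbf Y\mid V)=\mathrm{TC}(\mathbf Y)+I(\mathbf Y;V)-\sum_jI(\mathbf Y_j;V). \tag{17}$$

It suffices to treat bounded vectors. Indeed, let $V$ indicate the event $\{\max_j\|\mathbf Y_j\|\le c\}$. Conditioning on $V$ increases $\Theta$ and each $I(\mathbf Y_j;\mathbf S)$ by at most $H(V)$. We apply the bounded case given $V=1$ and let $c\to\infty$, so that $\mathbb P(V=1)\to1$ and $H(V)\to0$.

*Step 1: A function of $\mathbf S$ with squared norm at least about $N$.* Let $\mathbf G$ be a standard Gaussian vector, independent of all other variables below, and let $\mathbf S_t=\mathbf S+\sqrt t\,\mathbf G$. The negative score of $\mathbf S_t$ is $f_t=t^{-1/2}\mathbb E[\mathbf G\mid\mathbf S_t]$. Put $\mathcal J(t)=\mathbb E\|f_t\|^2$. We use the heat flow identities (see [24])

$$\frac{d}{dt}h(\mathbf S_t)=\tfrac12\mathcal J(t),\qquad\mathcal J'(t)=-\mathbb E\|\nabla f_t\|_F^2 .$$

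Let $F_t=\mathbb E[f_t\mid\mathbf Y]$. The Gaussian Poincaré inequality, applied in $\mathbf G$, gives

$$\mathbb E\|F_t\|^2\ge\mathcal J(t)-t\,\mathbb E\|\nabla f_t\|_F^2=(t\mathcal J(t))'.$$

The density of $\mathbf S$ is bounded, so $h(\mathbf S_t)$ is bounded below. Hence $\int_0^1\mathcal J<\infty$ and $\liminf_{t\to0}t\mathcal J(t)=0$. Also $\mathcal J(t)\ge N^2/(\operatorname{Tr}\operatorname{Cov}\mathbf S+Nt)$, so $\liminf_{t\to\infty}t\mathcal J(t)\ge N$.

Given $\varepsilon\in(0,1)$, we can therefore choose $0<a<b<\infty$ such that, in the Hilbert norm $\|U\|_*^2=\int_a^b\mathbb E\|U_t\|^2dt$,

$$\|F\|_*^2\ge(1-\varepsilon)N. \tag{18}$$

*Step 2: Information bounds.* For a random element $W$, let $f_t^W=t^{-1/2}\mathbb E[\mathbf G\mid\mathbf S_t,W]$. The first heat flow identity, with and without conditioning on $W$, gives $\frac d{dt}I(W;\mathbf S_t)=-\frac12\mathbb E\|f_t^W-f_t\|^2$. Hence

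$$\|f^W-f\|_*^2\le2I(W;\mathbf S). \tag{19}$$

Since $\mathbb E[f^W\mid W]=0$ and $\mathbb E[F\mid W]=\mathbb E[f\mid W]$, it follows that

$$\|\mathbb E[F\mid W]\|_*^2\le2I(W;\mathbf Y). \tag{20}$$

Define $f^{(j)}$ and $F^{(j)}$ in the same way as $f$ and $F$, with $\mathbf S-\mathbf Y_j$ in place of $\mathbf S$. Then $F^{(j)}$ is a function of $\mathbf Y_{-j}$. Given $\mathbf Y_j$, the two smoothed sums have the same score. Applying (19) to each of them with $W=\mathbf Y_j$ gives

$$\|F-F^{(j)}\|_*\le\|f-f^{(j)}\|_*\le\sqrt{2I(\mathbf Y_j;\mathbf S)}+\sqrt{2\Theta}.$$

Therefore

$$e:=\Big(\sum_j\|F-F^{(j)}\|_*^2\Big)^{1/2}\le\sqrt{2\mathcal I}+\sqrt{2n\Theta}. \tag{21}$$

*Step 3: Side information that absorbs the dependence.* For $R\ge0$, define

$$\Psi_j(R)=\sup\Big\{\|\mathbb E[F^{(j)}\mid\mathbf Y_{<j},W]\|_*^2\ :\ I(W;\mathbf Y_{-j})\le R\Big\},$$

where the supremum is over all channels from $\mathbf Y_{-j}$ to $W$. This function is nondecreasing, with values in $[0,\|F^{(j)}\|_*^2]$.

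Put $B=\sum_j\|F^{(j)}\|_*^2$ and $R_q=(n+1)^q\Theta$, and fix an integer $Q>2n$. By telescoping, some $q\in\{0,\dots,Q-1\}$ satisfies

$$\sum_j\big[\Psi_j(R_{q+1})-\Psi_j(R_q)\big]\le B/Q .$$

For each $j$, choose a channel $\mathbf Y_{-j}\to W_j$ that attains $\Psi_j(R_q)$ to within $B/(nQ)$. Run these channels independently given $\mathbf Y$, and let $W=(W_1,\dots,W_n)$. Then $I(W;\mathbf Y)\le nR_q$, and

$$I(W,\mathbf Y_j;\mathbf Y_{-j})\le\Theta+nR_q\le R_{q+1}.$$

So the pair $(W,\mathbf Y_j)$ is admissible in the definition of $\Psi_j(R_{q+1})$.

Let $\Delta_j=\mathbb E[\,\cdot\mid W,\mathbf Y_{\le j}]-\mathbb E[\,\cdot\mid W,\mathbf Y_{<j}]$. These are mutually orthogonal projections, and

$$\|\Delta_jF^{(j)}\|_*^2=\|\mathbb E[F^{(j)}\mid W,\mathbf Y_{\le j}]\|_*^2-\|\mathbb E[F^{(j)}\mid W,\mathbf Y_{<j}]\|_*^2\le\Psi_j(R_{q+1})-\Psi_j(R_q)+\frac B{nQ}.$$

Summing over $j$ gives

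$$\sum_j\|\Delta_jF^{(j)}\|_*^2\le2B/Q. \tag{22}$$

*Step 4: Conclusion.* Decompose

$$F=\mathbb E[F\mid W]+\sum_j\Delta_j(F-F^{(j)})+\sum_j\Delta_jF^{(j)}.$$

Orthogonality, (20) and (22) give $\|F\|_*\le\sqrt{2R_Q}+e+\sqrt{2B/Q}$. Also $\sqrt B\le\sqrt n\,\|F\|_*+e$. Using (18) and (21), and letting $\varepsilon\to0$, we obtain

$$\Big(1-\sqrt{2n/Q}\Big)\sqrt N\le\Big(1+\sqrt{2/Q}\Big)\Big(\sqrt{2\mathcal I}+\sqrt{2n\Theta}\Big)+\sqrt{2(n+1)^Q\Theta}.$$

Take $Q$ large in terms of $n$ and $\eta$. Squaring, and using $(x+y)^2\le(1+\eta/2)x^2+(1+2/\eta)y^2$, gives (12). ∎

### D. Proof of Theorem 3(a)

*Step 1: Reduction to stable entries.* Let $q$ be the symmetric $\nu$-stable density, scaled so that $q(x)\sim\frac\nu2|x|^{-\nu-1}$. It is bounded and continuous [25]. Fix $\kappa'\in(0,\kappa)$, and for $R>1$ define

$$q_R(x)=\frac{\kappa'}{\log R}\int_R^{R^2}\frac1b\,q\Big(\frac xb\Big)\frac{db}{b^{\nu+1}}=\frac{\nu\kappa'}{2}|x|^{-\nu-1}\cdot\frac1{\log R}\int_R^{R^2}\varpi\Big(\frac xb\Big)\frac{db}b,$$

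where $\varpi(u)=\frac2\nu|u|^{\nu+1}q(u)$.

The function $\varpi$ is bounded, tends to $0$ at zero and tends to $1$ at infinity. For each $\varepsilon>0$, the set $\{u>0:\varpi(u)>1+\varepsilon\}$ thus has finite measure under $du/u$. So the last average is at most $1+o(1)$ as $R\to\infty$, uniformly in $x$. Moreover, $\sup q_R\to0$. By (3) and the positivity of $p$, we can fix $R$ such that $q_R\le p$ everywhere.

We may therefore generate the entries using i.i.d. labels $b_i\in\{0\}\cup[R,R^2]$ with $\mathbb Eb_i^\nu=\kappa'$. If $b_i>0$, then $x_i=b_iZ_i$, where $Z_i$ has density $q$. If $b_i=0$, then $x_i$ is drawn from the normalized remainder $p-q_R$.

Reveal the labels, the entries with label zero, and the noise, and condition on them. After subtracting the known terms, we may assume that $x_i=b_iZ_i$ for all $i$, with fixed $b_i\in[0,R^2]$, and that $\mathbf y=\boldsymbol\Phi\mathbf x$. Delete redundant rows so that the columns with $b_i>0$ form a matrix of full row rank $N'\le N$. Then $\mathbf y$ has a bounded density and finite entropy. If $N'=0$, the argument below applies with Lemma 1 replaced by nonnegativity of mutual information.

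Let $\mathcal E=\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2$ in this conditional model. We may assume that $\mathcal E<\infty$.

*Step 2: The information budget.* Fix $\eta\in(0,1)$, and fix $n$ with $n\log\frac n{n-1}\le1+\nu\eta/2$. By stability, we can write $\mathbf x=\sum_{k=1}^n\mathbf x^{(k)}$, where the $\mathbf x^{(k)}$ are independent copies of $n^{-1/\nu}\mathbf x$. The vector $\mathbf y-\boldsymbol\Phi\mathbf x^{(k)}$ has the law of $(1-1/n)^{1/\nu}\mathbf y$. Hence

$$\sum_kI(\mathbf x^{(k)};\mathbf y)=\frac{N'}\nu\,n\log\frac n{n-1}\le N'\Big(\frac1\nu+\frac\eta2\Big). \tag{23}$$

*Step 3: The cost of detection.* Define $T$ by $\kappa T^{-\nu}=\beta\delta/(2\ell)$. All $O(\cdot)$ and $o(\cdot)$ terms below refer to $\delta\to0$, and they depend only on the prior, $R$, $\eta$ and $n$. Define the random sets

$$\mathcal A=\{i:|\hat x_i|>\eta T\},\qquad\mathcal A_k=\{i\in\mathcal A:|x_i^{(k)}|>\eta T/n\},$$

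and put $V=(\mathcal A_1,\dots,\mathcal A_n)$ and $d=\sum_k\mathbb E|\mathcal A_k|$.

Choose a constant $C$ such that $\omega=CT^{-\nu}$ bounds $\mathbb P(|x_i^{(k)}|>\eta T/n)$ for all $i$. Then $\log(1/\omega)\sim\ell$.

Given $V$, the law of $\mathbf x^{(k)}$ is concentrated on an event of prior probability at most $\omega^{|\mathcal A_k|}$. Therefore

$$\sum_kI(\mathbf x^{(k)};V)\ge d\log(1/\omega). \tag{24}$$

In the other direction, bound $H(\mathcal A_k)$ by its cross entropy with the distribution $\omega^{|S|}/(1+\omega)^L$ on subsets $S$ of $\{1,\dots,L\}$. This gives $H(V)\le d\log(1/\omega)+nL\omega$. The pieces are independent before conditioning, so (17) and (24) imply

$$\mathrm{TC}(\mathbf x^{(1)},\dots,\mathbf x^{(n)}\mid V)\le nL\omega .$$

Given any value of $V$, the density of $\mathbf y$ is still bounded. Apply Lemma 1 to $\mathbf Y_k=\boldsymbol\Phi\mathbf x^{(k)}$ under each conditional law, use data processing, and average over $V$. The result is

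$$\sum_kI(\mathbf x^{(k)};\mathbf y\mid V)\ge(1-\eta)\frac{N'}2-O(LT^{-\nu}). \tag{25}$$

The set $\mathcal A$ is a function of $\mathbf y$. If $i\in\mathcal A$, then $|x_i|>\eta T/2$ or $|x_i-\hat x_i|>\eta T/2$. Hence

$$H(V\mid\mathbf y)\le n\,\mathbb E|\mathcal A|\log2=O(LT^{-\nu}+\mathcal E/T^2). \tag{26}$$

By the chain rule,

$$I(\mathbf x^{(k)};V)+I(\mathbf x^{(k)};\mathbf y\mid V)\le I(\mathbf x^{(k)};\mathbf y)+H(V\mid\mathbf y).$$

Sum this over $k$, and insert (23)–(26) and $N'\le\delta L$. We obtain

$$d\log(1/\omega)\le(\beta/2+\eta)\,\delta L+O(LT^{-\nu}+\mathcal E/T^2).$$

By the definition of $T$, this gives

$$dT^2\le\big(1+2\eta/\beta+o(1)\big)\kappa LT^{2-\nu}+o(1)\,\mathcal E. \tag{27}$$

*Step 4: From detection to MSE.* If $i\notin\mathcal A$, then $|x_i-\hat x_i|\ge(|x_i|-\eta T)_+$. If $i\in\mathcal A$ and $|x_i|>\eta T$, then $i$ belongs to some $\mathcal A_k$. Therefore

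$$\mathcal E+dT^2\ge\sum_i\mathbb E\min\{(|x_i|-\eta T)_+^2,\,T^2\}=(c_\eta+o(1))\,T^{2-\nu}\sum_ib_i^\nu,$$

where $c_\eta=\int_0^12u(u+\eta)^{-\nu}du$. Combine this with (27) and average over the revealed variables to get

$$(1+o(1))\,\mathrm{MSE}\ge T^{2-\nu}\big[\kappa'c_\eta-(1+2\eta/\beta)\kappa-o(1)\big].$$

Finally, $\eta$ may be taken arbitrarily small and $\kappa'$ arbitrarily close to $\kappa$. Since $c_\eta\to2/(2-\nu)=1+1/\beta$ as $\eta\to0$, we conclude that $\mathrm{MSE}\ge(1-o(1))\kappa T^{2-\nu}/\beta$. This is (13). ∎

### E. Proof of Theorem 3(b)–(d)

Let $\varphi$ be the standard Gaussian density.

*The case $\nu=2$.* For $\kappa'\in(0,\kappa)$,

$$\kappa'\int_R^\infty\gamma^{-1/2}\varphi(x/\sqrt\gamma)\,\frac{d\gamma}{\gamma^2}\le\kappa'\min\{|x|^{-3},R^{-3/2}\}.$$

For large $R$, the right side is at most $p(x)$ for all $x$. So (8) holds with $\gamma$ having density $\kappa'\gamma^{-2}$ on $[R,\infty)$ and its remaining mass at zero. Here $\mu=0$ when $\gamma>0$, and $\mu$ carries the remainder of $p$ when $\gamma=0$.

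For this representation, $\psi(s)=\kappa's\log(1+1/(Rs))$, and $m(s)\ge\psi(s)/s$ by (11). The function $\psi$ is increasing, and $\psi(s)\ge s$ for small $s$. Hence there is a constant $C$ such that $m(s)\ge\kappa'\log(1/\psi(s))-C$ for all $s\in[0,\infty]$. Jensen's inequality and (9) give $\mathrm{MSE}\ge\kappa'\ell-C$, which proves (14).

For $\nu>2$ we need the scalar risk at low signal-to-noise ratio. The threshold behavior in the next lemma is of the kind studied in [26].

**Lemma 2.** *Let $s\to0$ and $T^2=\nu s^{-1}\log(1/s)$. If $2<\nu<4$, then $v-m(s)\sim\frac{\nu\kappa}{\nu-2}T^{2-\nu}$, and hard thresholding attains this reduction in risk asymptotically. If $\nu\ge4$, then $v-m(s)=O(s)$.*

*Proof:* Let $Y=\sqrt sX+Z$, so that $v-m(s)=\|\mathbb E[X\mid Y]\|_2^2$. By symmetry, the density of $Y$ is at least $\varphi(y)\,\mathbb Ee^{-sX^2/2}$, which exceeds $\varphi(y)/2$ for small $s$.

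Let $U=X\mathbf 1\{|X|\le T/2\}$, and let $U'$ be an independent copy. A Gaussian integral and symmetry give

$$\|\mathbb E[U\mid Y]\|_2^2\le2\,\mathbb E[UU'\sinh(sUU')]\le2s\big(\mathbb E[U^2e^{sU^2/2}]\big)^2=O(s+s^{3\nu/4-1}).$$

The last step splits the expectation at $|U|=s^{-1/2}$ and uses (3) and $e^{sT^2/8}=s^{-\nu/8}$. If $\nu\ge4$, both this bound and $\mathbb E[X^2;|X|>T/2]$ are $O(s)$, which proves the second claim.

Now let $2<\nu<4$, so that the bound above is $o(T^{2-\nu})$. Fix $\varepsilon\in(0,1/2)$, and let $B=\{T/2<|X|\le(1-\varepsilon)T\}$. On the event $|Y|\le(1-\varepsilon/2)\sqrt sT$, we have $\mathbb P(B\mid Y)\le2\,\mathbb P(B)e^{Y^2/2}=o(1)$ uniformly. Given $B$, this event has probability $1-o(1)$. Hence

$$\|\mathbb E[X\mathbf 1_B\mid Y]\|_2^2\le T^2\,\mathbb E[\mathbf 1_B\,\mathbb P(B\mid Y)]=o(T^{2-\nu}).$$

The rest of $X$ has second moment $\mathbb E[X^2;|X|>(1-\varepsilon)T]\sim\frac{\nu\kappa}{\nu-2}((1-\varepsilon)T)^{2-\nu}$. The triangle inequality, followed by $\varepsilon\to0$, gives the upper bound on $v-m(s)$.

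For the lower bound, use the estimator $s^{-1/2}Y\mathbf 1_A$, where $A=\{|Y|>(1+2\varepsilon)\sqrt sT\}$. It reduces the risk from $v$ by $\mathbb E[(X^2-Z^2/s)\mathbf 1_A]$. We have

$$\mathbb E[X^2\mathbf 1_A]\ge(1-o(1))\,\mathbb E[X^2;|X|>(1+3\varepsilon)T].$$

Also $A\subset\{|Z|>(1+\varepsilon)\sqrt sT\}\cup\{|X|>\varepsilon T\}$, so $\mathbb E[Z^2\mathbf 1_A]/s=O(T^{-\nu}/s)=o(T^{2-\nu})$. Letting $\varepsilon\to0$ proves the lemma. ∎

*The case $\nu>2$.* If $\tau\le2$, use (8) with $\mu=0$, so that $w:=\mathbb E\gamma=v$. If $\tau>2$, choose $w\in(0,1)$ with $p\ge w\varphi$. Take $(\mu,\gamma)=(0,1)$ with probability $w$, and otherwise take $\gamma=0$ and draw $\mu$ from the normalized remainder. In both cases $\psi$ is increasing and $\psi(s)\sim ws$ as $s\to0$.

For $2<\nu<4$, the function

$$G(u)=\frac{\nu\kappa}{\nu-2}\left(\frac u{\nu w\log(1/u)}\right)^{\nu/2-1}$$

is increasing and concave on some interval $[0,u_0]$. Extend it as a constant beyond $u_0$. For each $\varepsilon>0$, there is a constant $C_\varepsilon$ such that

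$$v-m(s)\le(1+\varepsilon)G(\psi(s))+C_\varepsilon\psi(s)\qquad\text{for all }s\in[0,\infty].$$

For small $s$ this follows from Lemma 2. For the remaining $s$, it holds because $\psi$ is bounded away from zero there. Jensen's inequality and (9) give $v-\mathrm{MSE}\le(1+\varepsilon)G(\delta)+C_\varepsilon\delta$. Since $\delta=o(G(\delta))$, this proves (c).

For $\nu\ge4$, Lemma 2 similarly gives $v-m(s)\le C\psi(s)$ for all $s$, and (d) follows from (9). ∎

### F. Proof of Theorem 4

*Part (a).* We use three standard estimates. In the first two, $\mathbf H$ is an $N\times d$ standard Gaussian matrix with $2\le d\le N$.

- The singular values of $\mathbf H$ lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [27].
- $\mathbb P(\lambda_{\min}(\mathbf H^T\mathbf H)\le wN)\le\big(eN\sqrt w/(N-d+1)\big)^{N-d+1}$ [28, Proposition A.3].
- If $\theta$ is the squared length of the projection of a uniform unit vector in $\mathbb R^N$ onto a subspace of dimension $N-k$, then $\mathbb P(\theta\le w)\le\big(\frac{wN}{N-k}\big)^{(N-k)/2}\big(\frac Nk\big)^{k/2}$ [29, Lemma 2.2].

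Below, $L\to\infty$ first, and $o(1)$ denotes a quantity that then tends to zero with $\delta$. Constants $C$ do not depend on $\delta$.

Let $k=\lfloor fL\rfloor$. Let $a_1\ge a_2\ge\cdots$ be the sorted magnitudes of the entries, and let $e_j=\sum_{i>j}a_i^2$. For $u\in(0,1)$, define $t(u)$ by $\mathbb P(|X|>t(u))=u$. By the law of large numbers, in probability,

$$a_{\lfloor uL\rfloor}\to t(u),\qquad e_{\lfloor uL\rfloor}/L\to\bar e(u):=\mathbb E[X^2;|X|\le t(u)].$$

As $u\to0$, (3) gives $t(u)\sim(\kappa/u)^{1/\nu}$. It also gives $\bar e(u)\sim\kappa^{2/\nu}u^{-\beta}/\beta$ for $\nu<2$, and $\bar e(u)\sim\kappa\log(1/u)$ for $\nu=2$. Thus $\bar e(f)$ is asymptotic to the right side of (13) or (14).

*Step 1: Uniform integrability.* Let $N\Lambda$ be the smallest eigenvalue among the Gram matrices of all sets of $2k$ columns. Since $\log\binom L{2k}\le CN$, the second estimate and a union bound give $\mathbb P(\Lambda\le w)\le(Cw)^{N/4}$.

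Let $\mathbf x^\star$ be the best $k$-term approximation of $\mathbf x$. Optimality of $\hat{\mathbf x}$ gives $\|\boldsymbol\Phi(\hat{\mathbf x}-\mathbf x^\star)\|\le2\|\boldsymbol\Phi(\mathbf x-\mathbf x^\star)\|$. Hence

$$\|\mathbf x-\hat{\mathbf x}\|\le\sqrt{e_k}+2\|\boldsymbol\Phi(\mathbf x-\mathbf x^\star)\|/\sqrt{N\Lambda}.$$

For large $L$, it follows that $\mathbb E[\|\mathbf x-\hat{\mathbf x}\|^4\mid\mathbf x]\le Ce_k^2\le CL^2a_k^4$. The bound $\mathbb P(a_k>t)\le(eL\,\mathbb P(|X|>t)/k)^k$ shows that $\mathbb Ea_k^4$ stays bounded as $L\to\infty$. So, for fixed $\delta$ and large $L$, the variables $\|\mathbf x-\hat{\mathbf x}\|^2/L$ are uniformly integrable. It remains to show that $\|\mathbf x-\hat{\mathbf x}\|^2\le(1+o(1))e_k$ with probability tending to one.

*Step 2: Two uniform estimates.* Let $B$ index the $k'=\lfloor k\sqrt\ell\rfloor$ largest entries. Then $k'=o(N)$. The limits above also give $ka_{k'}^2=o(e_k)$ with probability tending to one.

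For $|S|=k$, let $\mathbf P_S$ project onto the span of the columns in $S$, and define

$$j_S=|S\setminus B|,\qquad\mathbf r_S=\boldsymbol\Phi\mathbf x_{S^c},\qquad\theta_S=\|(\mathbf I-\mathbf P_S)\mathbf r_S\|^2/\|\mathbf r_S\|^2 .$$

We claim that, with probability tending to one, all such $S$ satisfy

$$\|\mathbf r_S\|^2=(1+o(1))N\|\mathbf x-\mathbf x_{S\cap B}\|^2,\qquad\theta_S\ge\exp\big(-2j_S\ell/N-o(1)\big). \tag{28}$$

For the first claim, write $\mathbf r_S=\boldsymbol\Phi(\mathbf x-\mathbf x_{S\cap B})-\boldsymbol\Phi\mathbf x_{S\setminus B}$. Given $\mathbf x$, the vectors $\mathbf x-\mathbf x_{S\cap B}$ lie in one subspace of dimension $k'+1=o(N)$. By the first estimate, $\boldsymbol\Phi/\sqrt N$ preserves norms on this subspace up to a factor $1+o(1)$. The same estimate, with a union bound over $S$, gives $\|\boldsymbol\Phi\mathbf x_{S\setminus B}\|^2\le CNka_{k'}^2=o(Ne_k)$. This term is negligible because $\|\mathbf x-\mathbf x_{S\cap B}\|^2\ge e_k$.

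For the second claim, note that given $\mathbf x$, the vector $\mathbf r_S$ is an isotropic Gaussian independent of $\mathbf P_S$. The third estimate gives $\mathbb P(\theta_S\le w\mid\mathbf x)\le w^{(N-k)/2}e^{o(N)}$. The number of sets with $j_S=j$ is at most $2^{k'}\binom Lj\le e^{j\ell+o(N)}$. A union bound proves the claim.

*Step 3: The error.* Let $S$ be the support selected by least squares, and put $j=j_S$. Then

$$\theta_S\|\mathbf r_S\|^2=\|\mathbf y-\boldsymbol\Phi\hat{\mathbf x}\|^2\le\|\boldsymbol\Phi(\mathbf x-\mathbf x^\star)\|^2=(1+o(1))Ne_k. \tag{29}$$

We show that $j\ell/N=o(1)$. For $\nu=2$ this is immediate from $j\le k$. For $\nu<2$, put $u=j/k$. Since $\|\mathbf x-\mathbf x_{S\cap B}\|^2\ge e_{k-j}$ and $2k\ell/N\to\beta$, (28) and (29) give

$$e_{k-j}/e_k\le e^{\beta u+o(1)}.$$

The left side is monotone in $u$ and tends to $(1-u)^{-\beta}$, so the convergence is uniform on compact subsets of $[0,1)$. The function $(1-u)^{-\beta}e^{-\beta u}$ increases strictly from $1$ to $\infty$ on $[0,1)$. Hence $u=o(1)$, as required.

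It follows from (28) that $\theta_S=1-o(1)$. Then (28) and (29) give

$$\|\mathbf x_{S^c}\|^2\le\|\mathbf x-\mathbf x_{S\cap B}\|^2\le(1+o(1))e_k .$$

Finally, $\boldsymbol\Phi(\hat{\mathbf x}-\mathbf x_S)=\mathbf P_S\mathbf r_S$, and $\Lambda\ge1/C$ with probability tending to one. So

$$\|\hat{\mathbf x}-\mathbf x_S\|^2\le\frac{(1-\theta_S)\|\mathbf r_S\|^2}{N\Lambda}=o(e_k).$$

Adding the last two bounds proves (a).

*Part (b).* Here $\mathrm{SNR}=vL/\sigma^2$. We have $\Phi_i^T\mathbf y/N=x_i+\zeta_i$, where $\zeta_i$ is independent of $x_i$ and

$$\mathbb E\zeta_i^2=\frac{(L-1)v+\sigma^2}N\to\frac v\delta .$$

Given $\mathbf x$ and $\Phi_i$, the variable $\zeta_i$ is a Gaussian plus an independent weighted sum of independent signs. No term of that sum carries more than a fraction $1/N$ of its variance. By the central limit theorem and the law of large numbers, $\zeta_i$ converges in law to $\mathcal N(0,v/\delta)$. Its second moment also converges, so $\zeta_i^2$ is uniformly integrable.

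Therefore the risk of any fixed hard thresholding rule or linear rule converges to its risk in the scalar Gaussian channel with $s=\delta/v$. For $\nu<4$, Lemma 2 gives the right side of (15). The linear rule with coefficient $\delta/(1+\delta)$ has limiting risk $v/(1+\delta)$. ∎
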